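# THE LIMITS OF LOCAL CONSTANT KERNEL REGRESSION FOR MULTINOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Power-divergence kernel estimators for multinomial regression improve the constant, but in general not the rate $(NK)^{-4/5}$, of the Nadaraya-Watson estimator. Here $N$ trials are made at each of $K$ equispaced points. We determine how far estimators of this type can be improved. We consider arbitrary functions of the unordered responses in a window, and fixed closed-form functions of finitely many kernel-weighted analytic transforms of the responses. For a nonrandom global bandwidth and $N\le K^{7/5}$, we find the exact order of the minimax average squared error in both families over Hölder balls of smoothness $s>2$. The rate $(NK)^{-4/5}$ can be improved if and only if $N/K^{2/3}\to\infty$. Above this threshold and for every $s\ge4$, the optimal rate is $N^{-10/11}K^{-8/11}\{\log(eN/K^{2/3})\}^{1/11}$. A skewness correction built from three power sums attains the bounds. For curves with slopes bounded away from zero and $2<s\le4$, we also find the exact rate in the first family.

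KEYWORDS: Multinomial regression; Local constant fitting; Minimax lower bound; Permutation mixture; Saturation.

## 1 Introduction

This paper studies how much accuracy local constant fitting can extract from replicated categorical responses. At the points $x_i=(i-1)/K$ $(i=1,\ldots,K)$ we observe independent vectors

$$\mathbf Y_i\sim \mathrm{MN}(p_1(x_i),\ldots,p_r(x_i);N),\qquad \bar{\mathbf Y}_i=\mathbf Y_i/N,$$

where $r\ge2$ is fixed. The target is the curve $\mathbf p=(p_1,\ldots,p_r)^T$.

Okumura and Naito [10] localized the power divergence of Cressie and Read [2] with kernel weights $w_i$, and obtained

$$\hat p_{j,\lambda}(x)\ \propto\ \Big(\sum_i w_i\bar Y_{ij}^{\lambda+1}\Big)^{1/(\lambda+1)}.\tag{1}$$

After a bias adjustment, a suitable $\lambda$ gives a smaller asymptotic risk than the Nadaraya-Watson choice $\lambda=0$. Except for special curves, the order of that risk remains $(NK)^{-4/5}$.

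Could another divergence, or a combination of several values of $\lambda$, improve the order? With replicates this is conceivable. The power sums in (1) carry information on the distribution of the values $p_j(x_i)$ in the window, and the skewness of that distribution reflects the curvature of $p_j$.

We answer the question for $N\le K^{7/5}$ and nonrandom global bandwidths, in two large families of estimators defined in Section 2. If $N\le K^{2/3}$, no member improves the order uniformly, even over quadratic curves. This range contains the regime of [10], whose Assumption 1 forces $K^{1/4}\ll N\ll K^{2/3}$ at the optimal bandwidth. If $N\gg K^{2/3}$, the order can be improved, and we give the best rate for each smoothness $s>2$, including its logarithmic factor. That rate stops improving at $s=4$.

Estimators that make full use of the positions of the responses in the window face no such limit. Local polynomials attain the usual rate $(NK)^{-2s/(2s+1)}$ of Stone [13], and data sharpening [1] also lowers the order of the bias. Our problem is closer to regression with lost labels. Rigollet and Weed [12] and Durot and Mukherjee [4] study the recovery of a monotone function from shuffled responses, the latter with vanishing noise. Tian, Kong and Valiant [14] and Lee and Kennedy [8] estimate the mixing law of a binomial mixture. Those works do not cover smooth non-monotone curves seen through shrinking unordered windows, and we know of no earlier minimax rates for the families considered here.

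The proofs borrow several ideas. These are moment matching [9], the approximate independence theorem of Han and Niles-Weed [7], and the sparse priors and thresholds of Donoho and Johnstone [3]. The correction is a kernel analogue of Haldane's [6] formula for the difference between mean and median.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Kernel Estimators

### 2.1 Criterion

Let $\mathcal X$ be the set of design points in $[1/4,3/4]$. We use the discrete version of the mean integrated squared error,

$$R(\hat{\mathbf p},\mathbf p)=\frac1K\sum_{x\in\mathcal X}E\,|\hat{\mathbf p}(x)-\mathbf p(x)|^2 .$$

The bandwidth $h\in(0,1/4)$ is nonrandom and common to all $x$. The kernel $\phi$ is even, nonnegative, continuous on $[-1,1]$ and zero elsewhere, with $\phi(0)>0$. For $x\in\mathcal X$ and $i$ in the window $W(x)=\{i:|x_i-x|\le h\}$, put

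$$u_i=\frac{x_i-x}{h},\quad w_i=\frac{\phi(u_i)}{\sum_l\phi(u_l)},\quad \mu=\sum_i w_iu_i^2,\quad \nu=\sum_i w_i(u_i^2-\mu)^2 .$$

We also write

$$m=Kh,\qquad \sigma=N^{-1/2},\qquad \varepsilon=\sigma/\sqrt m .$$

The odd moments of the $u_i$ vanish, and $\nu\le\mu\le1$. For large $m$ we have $w_i=O(1/m)$, and $\mu,\nu$ are bounded away from zero.

### 2.2 Families of Estimators

An estimator is *symmetric* if $\hat{\mathbf p}(x)$ is a permutation-invariant function of $(\mathbf Y_i)_{i\in W(x)}$. The function is otherwise arbitrary and may depend on $x,N,K,h$. This family contains every local constant fit with the uniform kernel, whatever the loss. In particular it contains (1) with that kernel for every real $\lambda$, as well as local medians and trimmed means.

For other kernels some regularity is needed, because the digits of a weighted sum can encode the positions of its terms. Fix a kernel $\phi$ and a map $\mathbf g$ from the closed simplex to $\Re^D$ that is continuous, and real analytic in the interior. Fix also a map $\Psi(\mathbf z;\vartheta)$ definable in the real exponential field. Any finite formula made of arithmetic operations, real powers, $\exp$, $\log$ and case distinctions is such a map. An estimator is *explicit* if

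$$\hat{\mathbf p}(x)=\Psi\Big(\sum_i w_i\,\mathbf g(\bar{\mathbf Y}_i);\vartheta\Big),\tag{2}$$

where the nonrandom vector $\vartheta$ may depend arbitrarily on $x,N,K,h$. This covers (1) for each fixed $\lambda>-1$, its bias-adjusted version, and any fixed formula combining finitely many of these.

### 2.3 A Skewness-Adjusted Estimator

Let $N\ge3$ and fix a category $j$. With $(y)_k=y(y-1)\cdots(y-k+1)$, put $S_k=\sum_i w_i(Y_{ij})_k/(N)_k$ and

$$\hat A=S_1,\qquad \hat V=S_2-S_1^2,\qquad \hat T=S_3-3S_1S_2+2S_1^3 .$$

These estimate the weighted mean, variance and third central moment of the values $p_j(x_i)$. Define

$$\check p_j(x)=\hat A-J\,\frac{\mu^2}{3\nu}\frac{\hat T}{\hat V},\tag{3}$$

where the second term is zero if $J=0$, and

$$J=1\Big\{\hat V\ge\sigma^2m^{-2/5},\ \ |\hat T|\ge C_0\,\varepsilon\sigma^2\sqrt{\log_+(\sigma^2/\hat V)}\Big\}.\tag{4}$$

Let $\check{\mathbf p}$ be the Euclidean projection of $(\check p_1,\ldots,\check p_r)$ onto the simplex. It always exists, and it uses only the power sums in (1) with $\lambda=0,1,2$. It is explicit for every kernel and symmetric for the uniform kernel.

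## 3 Theoretical Performance

### 3.1 Rates over Hölder Balls

**ASSUMPTION 1** $1\le N\le K^{7/5}$.

**ASSUMPTION 2** $s>2$ and $L\ge1$ are fixed. The class $\mathcal P_s$ consists of the curves from $[0,1]$ to the simplex whose components have derivatives up to order $k=\lceil s\rceil-1$ bounded by $L$, with $|p_j^{(k)}(x)-p_j^{(k)}(y)|\le L|x-y|^{s-k}$.

Put $h_0=(NK)^{-1/5}$ and $\omega=\max\{1,Nh_0^2\}=\max\{1,(N^3/K^2)^{1/5}\}$. Define

$$H=\begin{cases}\omega^{(s-2)/(3s-1)},&2<s<4,\\ \{\omega^2/\log(e\omega)\}^{1/11},&s\ge4,\end{cases}\qquad h_*=h_0H,\qquad \rho_s=\frac1{NKh_*}.$$

Written out,

$$\rho_s=\begin{cases}(NK)^{-4/5},&N\le K^{2/3},\\ N^{-(3s-2)/(3s-1)}K^{-2s/(3s-1)},&N>K^{2/3},\ 2<s<4,\\ N^{-10/11}K^{-8/11}\{\log(e\omega)\}^{1/11},&N>K^{2/3},\ s\ge4.\end{cases}$$

Throughout, $K$ is sufficiently large. The required size of $K$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $r,s,L$ and, where they occur, on $\phi,\mathbf g,\Psi,C_0$.

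**Theorem 1** *Under Assumptions 1 and 2, every symmetric or explicit estimator, with any bandwidth $h\in(0,1/4)$, satisfies*

$$\sup_{\mathbf p\in\mathcal P_s}R(\hat{\mathbf p},\mathbf p)\gtrsim\rho_s .$$

*If $N\le K^{2/3}$ or $s\ge4$, the supremum may be restricted to polynomial curves of degree at most two.*

**Theorem 2** *Under Assumptions 1 and 2, let $h=h_*$ and let $C_0$ be a sufficiently large constant. Take $\hat{\mathbf p}$ to be the Nadaraya-Watson estimator if $N\le K^{2/3}$, and $\check{\mathbf p}$ otherwise. Then*

$$\sup_{\mathbf p\in\mathcal P_s}R(\hat{\mathbf p},\mathbf p)\lesssim\rho_s .$$

Since $\rho_s=(NK)^{-4/5}/H$, we obtain a sharp threshold.

**Corollary 1** *Under Assumptions 1 and 2, each of the two families contains an estimator with maximal risk $o((NK)^{-4/5})$ over $\mathcal P_s$ if and only if $N/K^{2/3}\to\infty$.*

Informally, the first two moments in a window cannot distinguish a parabola from a line. The third central moment has size $h^4$, while its estimate has noise $\sigma^3/\sqrt m$. At $h=h_0$ these balance when $N=K^{2/3}$. For larger $N$, the curvature remains hidden only where the slope is small.

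### 3.2 Rates for Monotone Curves

Let $\mathcal M_s$ consist of the $\mathbf p\in\mathcal P_s$ with $|p_j'|\ge1/(8r)$ on $[0,1]$ for all $j$. Put

$$h_1=\max\{(N^3K)^{-1/(2s+5)},\,(NK)^{-1/(2s+1)}\},\qquad \bar\rho_s=\min\{h_0^4,\,h_1^{2s}\}.$$

**Theorem 3** *Under Assumptions 1 and 2 with $2<s\le4$,*

$$\inf_{h}\ \inf_{\hat{\mathbf p}\ \mathrm{symmetric}}\ \sup_{\mathbf p\in\mathcal M_s}R(\hat{\mathbf p},\mathbf p)\asymp\bar\rho_s .$$

*For every kernel, the upper bound is attained by the Nadaraya-Watson estimator with $h=h_0$ if $h_0^4\le h_1^{2s}$. Otherwise it is attained by $\check{\mathbf p}$ with $h=h_1$ and with (4) replaced by $J=1\{\hat V>0\}$.*

For $s=4$ the threshold thus drops from $K^{2/3}$ to $K^{3/17}$. On $\mathcal M_4$, three power sums improve the rate throughout the regime of [10]. They reach the usual nonparametric rate $(NK)^{-8/9}$ once $N\ge K^{2/7}$.

## 4 Discussion

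In the regime of [10], changing the divergence or combining divergences, within our two families, can improve the worst-case risk over a Hölder ball by at most a constant factor. With more replicates a polynomial gain is possible, and the values $\lambda=0,1,2$ already give the best order.

The lower bounds do not cover bandwidths that vary with $x$, or smoothing parameters selected from the whole labelled sample. We have not treated $N>K^{7/5}$. The lower bound of Theorem 3 is proved only for symmetric estimators. All results concern orders of magnitude, and we make no claim about the finite-sample behaviour of (3).

## Appendix

We prove the theorems first and collect the lemmas at the end. Assumption 1 gives

$$1\le H\le\omega^{2/11},\qquad h_*H^5\le1,\qquad Kh_0\ge K^{1/2}.\tag{5}$$

For the middle inequality, note that $h_*H^5\le h_0\omega^{12/11}$, which equals $(N^5/K^7)^{1/11}$ when $\omega>1$. In particular $h_*\le h_0^{5/6}\to0$.

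In the lower bounds, a scalar $f$ stands for the vector

$$\mathbf p^f=\Big(f,\frac{1-f}{r-1},\ldots,\frac{1-f}{r-1}\Big)^T,$$

and $\eta>0$ is a small constant. For symmetric estimators, the $w_i$ are the equal weights.

*Proof of Theorem 1* Put $m_*=Kh_*$, so that $\rho_s=\sigma^2/m_*$.

If $h\le h_*$, compare the constant curves $1/2$ and $1/2+\sqrt{\rho_s}$. The Kullback-Leibler divergence between the laws of the data in any window is $O(Nm_*\rho_s)=O(1)$. Le Cam's two-point bound gives the result. From now on, $q=h/h_*\ge1$.

*Step 1: scales.* Choose

$$(\ell,d)=\begin{cases}(\max\{\omega^{-5/(6s-2)},h\},\ 1),&s<4,\\ (1,\ \max\{H^{-5},h\}),&s\ge4,\end{cases}$$

and put

$$t=\frac h\ell,\qquad M=\frac{\eta\sqrt{\rho_s}}{t^2\sqrt d},\qquad \Theta=\frac{\ell^2\sqrt d}{m_*h_*^2\,q^{3/2}} .$$

Then $t\le d\le1$. Since $\sqrt{\rho_s}=h_*^2H^{-5/2}$ and $\ell^{s-2}\sqrt d\ge H^{-5/2}$, we have $M\le\eta\ell^s$. We claim that

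$$\Theta^2\lesssim\log(e/d).\tag{6}$$

Note that $m_*h_*^2\ge H^3/\omega$. If $s<4$ and $\ell>h$, then $\Theta\le\omega\ell^2/H^3=1$. If $s<4$ and $\ell=h$, then $\Theta=\sqrt q/m_*\le1$ by (5).

If $s\ge4$, then (5) gives $1\le dH^5\le q$, so

$$\Theta^2\le\frac{\omega^2d}{H^6q^3}=\frac{dH^5\log(e\omega)}{q^3}\le\frac{\log(e\omega)}{(dH^5)^2}.$$

Since $H^{11}\ge\omega$, we have $\log(e\omega)\lesssim\log(eH^5)\le dH^5\log(e/d)$. This proves (6).

*Step 2: priors.* Fix a smooth function $\chi$ equal to one on $[-2,2]$ and supported in $(-3,3)$. For a polynomial $Q$, put

$$f_Q(x)=\frac12+M\sum_{k\in\mathbb Z}(\chi Q)\Big(\frac{x-1/2}{\ell}-6k\Big).$$

We use two priors.

- Under $\Pi_0$, $Q(y)=\alpha_0+\alpha_1y$ with $(\alpha_0,\alpha_1)$ uniform on $[-4,4]\times[d,3d]$.
- Under $\Pi_1$, $Q(y)=\alpha_0+\alpha_1y+y^2$ with $(\alpha_0,\alpha_1)$ uniform on $[-4,4]^2$.

As $M\le\eta\ell^s$, both priors are supported on $\mathcal P_s$ for small $\eta$. If $N\le K^{2/3}$ or $s\ge4$, then $\ell=1$, and every $f_Q$ is a polynomial of degree at most two on $[0,1]$.

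Call $x\in\mathcal X$ *good* if $y_0=(x-1/2)/\ell-6k$ lies in $[-1,1]$ for some $k$. Since $\ell\le1$ and $K\ell\to\infty$, there are $\gtrsim K$ good points. Fix one. On its window, $f_Q(x_i)=1/2+MQ(y_0+tu_i)$.

For $(A,\beta)\in[0,1]\times[d,2d]$, define a line and a parabola by

$$Q(y_0+z)=A+\beta_0z,\qquad \tilde Q(y_0+z)=A+\beta z+z^2-\mu t^2,\qquad \beta_0=(\beta^2+\nu t^2/\mu)^{1/2}.$$

They lie in the supports of $\Pi_0$ and $\Pi_1$ respectively. In the coordinates $(A,\beta)$, the prior $\Pi_1$ has density $1/64$ on this rectangle. The prior $\Pi_0$ has density $\gtrsim1/d$ there, because $\partial\beta_0/\partial\beta\ge2^{-1/2}$. At $x$ the two curves differ by

$$\Gamma=f_Q(x)-f_{\tilde Q}(x)=M\mu t^2=\eta\mu\sqrt{\rho_s/d}.$$

*Step 3: testing.* Let $P$ and $\tilde P$ be the laws of the data under $f_Q$ and $f_{\tilde Q}$. By the choice of $\beta_0$, the two curves have the same first two weighted moments on the window. There we also have $|Q-A|\le3dt$, $|\tilde Q-A|\le3dt$ and $|Q-\tilde Q|\le2t^2$.

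Thus Lemma 1 applies with $n\asymp m$, $a=1/2+MA$, $\delta=3Mdt/\sigma$ and $\kappa=2Mt^2/\sigma$. Substitution and (6) give

$$m\kappa^2\delta^4=(18\eta^3\Theta)^2\lesssim\eta^6\log(e/d),\qquad \delta^2\le9\eta^2\Theta\sqrt d\lesssim\eta^2d^{1/4}.$$

Let $\mathcal E=\{\hat p_1(x)\le f_Q(x)-\Gamma/2\}$. If $\tilde P(\mathcal E)\ge1/2$ and $\eta$ is small, the lemma yields

$$P(\mathcal E)\ge c_1(d/e)^{1/40}-C\eta d^{1/8}-CK^{-1/20}\gtrsim d^{1/40}\ge d,$$

where we used $m\ge K^{1/2}$ and $d\ge1/K$. Hence $\tilde P(\mathcal E^c)+P(\mathcal E)/d\gtrsim1$ in every case.

The sum of the two Bayes risks at $x$ is therefore at least a constant times

$$\int_d^{2d}\!\!\int_0^1\Gamma^2\{\tilde P(\mathcal E^c)+P(\mathcal E)/d\}\,\mathrm dA\,\mathrm d\beta\ \gtrsim\ d\,\Gamma^2\asymp\rho_s .$$

The priors do not depend on $x$, so summing over the good points completes the proof.

*Proof of Theorem 2* If $N\le K^{2/3}$, then $h=h_0$, and the Nadaraya-Watson estimator has risk $O(h^4+\varepsilon^2)=O(\rho_s)$.

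Suppose $N>K^{2/3}$. Then $\varepsilon^2=\rho_s$. Put $\alpha=\min(s,4)-2$ and

$$\gamma_0=\varepsilon/h^2=H^{-5/2},\qquad \tau=\varepsilon\sigma^2/h^4=\omega^{-1}H^{-9/2}.$$

We have

$$h\le\gamma_0^2,\qquad h\le\gamma_0^{1/\alpha}.\tag{7}$$

The first inequality is in (5), and it implies the second when $s\ge4$. When $s<4$, $h\gamma_0^{-1/\alpha}=h_0\omega^{(2s+1)/(6s-2)}\le h_0\omega^{1/2}\le1$. It follows from (7) that $h^{\min(s,3)}\le\varepsilon$.

*Step 1: a pointwise bound.* Fix $x\in\mathcal X$ and $f=p_j$, and let $A,V,T,B,\zeta$ be as in Lemma 3. Let $\mathcal G$ be the event that $\zeta\le m^{1/20}$ for every category. Its complement has probability $O(m^{-10})=O(\varepsilon^2)$. Projection onto the simplex does not increase the loss and makes it bounded, so it suffices to bound the error of (3) on $\mathcal G$. Lemma 3 also gives

$$E[\zeta^2;\ \zeta\ge z,\ \mathcal G]\lesssim e^{-c_0z^2/2}+m^{-9}\qquad(z\ge0).\tag{8}$$

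Put

$$b_1=hf'(x),\quad b_2=\tfrac12h^2f''(x),\quad v=\mu b_1^2+\nu b_2^2,\quad v_0=\sigma^2m^{-2/5},\quad X=\max(1,\sigma^2/v).$$

Taylor's formula gives

$$A=f(x)+\mu b_2+O(\varepsilon),\qquad f(x_i)-A=b_1u_i+b_2(u_i^2-\mu)+O(\varepsilon).$$

Hence $\sqrt V=\sqrt v+O(\varepsilon)$ and $B\lesssim\sqrt v+\varepsilon$. We show that

$$E[(\check p_j(x)-f(x))^2;\mathcal G]\lesssim\varepsilon^2+b_2^6/v^2+\min\{b_2^2,\ \varepsilon^2X^2\log(eX)\},\tag{9}$$

where the last two terms are zero if $v=0$. Since $v_0^3\le\sigma^6/m$,

$$v\lesssim v_0\quad\text{implies}\quad\sqrt v\lesssim\varepsilon X.\tag{10}$$

Suppose first that $v\le v_0/4$. On $\mathcal G$ we have $|\hat V-V|\lesssim\sigma^2m^{-9/20}=o(v_0)$, so $\hat V<v_0$ and $J=0$. The left side of (9) is then $O(\varepsilon^2+b_2^2)$, and (9) follows from (10) and $b_2^2\lesssim v$.

Now suppose that $v>v_0/4$. Then $B^2\lesssim v$, and on $\mathcal G$ both $V$ and $\hat V$ equal $v(1+o(1))$. Moreover,

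$$V=v+O(\varepsilon\sqrt v),\qquad T=3\nu b_1^2b_2+O(|b_2|^3+\varepsilon v).$$

With $U=\mu^2T/(3\nu V)$ and $\hat U=\mu^2\hat T/(3\nu\hat V)$, it follows that

$$U=\mu b_2+O(|b_2|^3/v+\varepsilon),\qquad |\hat U-U|\lesssim\frac{|\hat T-T|}{v}+\frac{|T||\hat V-V|}{v^2}\lesssim\zeta\varepsilon X.\tag{11}$$

The error is $(\hat A-A)+(A-f(x)-U)+(U-J\hat U)$, and the first two terms satisfy (9). We bound the third in two ways.

First, on $\mathcal G$,

$$|U-J\hat U|\lesssim\varepsilon X\{\zeta+\sqrt{\log(eX)}\}.\tag{12}$$

If $J=1$, this is (11). If $\hat V<v_0$, it follows from $|U|\lesssim\sqrt v$ and (10). In the remaining case, (4) gives $|\hat U|\lesssim\varepsilon X\sqrt{\log(eX)}$, and (11) applies again.

Second,

$$E[(U-J\hat U)^2;\mathcal G]\lesssim b_2^2+\varepsilon^2.\tag{13}$$

For $X\le4$ this follows from (12), so let $X>4$. If $J=0$ or $|\hat T|\le2|T|$, then $|U-J\hat U|\lesssim|U|\lesssim|b_2|+\varepsilon$. Otherwise $|\hat T-T|\ge|\hat T|/2$, and (4) forces $\zeta\ge cC_0\sqrt{\log X}$, with $c>0$ independent of $C_0$. By (8) and (11), this event contributes at most a constant times

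$$\varepsilon^2X^2\big(X^{-c_0c^2C_0^2/2}+m^{-9}\big).$$

This is $O(\varepsilon^2)$ for large $C_0$, because $X\le4m^{2/5}$. Together, (12) and (13) prove (9).

*Step 2: summation.* Let $\gamma=|f''(x)|$. If $\gamma\le\gamma_0$, the right side of (9) is $O(\varepsilon^2)$.

Let $\gamma>\gamma_0$. The last term of (9) is at most $\varepsilon^2$ if $X=1$. Otherwise $X\lesssim\sigma^2/b_1^2$, and we may replace $\log(eX)$ by $\log(e\gamma/\gamma_0)$, since the minimum equals $b_2^2$ when $X\ge\gamma/\gamma_0$. Thus (9) is at most a constant times

$$\varepsilon^2+h^4\gamma^2\min\Big\{1,\frac{\Delta(\gamma)^4}{f'(x)^4}\Big\},\qquad \Delta(\gamma)=h\gamma+\Big(\frac\tau\gamma\Big)^{1/2}\log^{1/4}\Big(e+\frac\gamma{\gamma_0}\Big).$$

Take the intervals $I_k$ and levels $\gamma_k$ of Lemma 4. On $I_k$ the function $f'$ is monotone, and its values at successive design points differ by at least $\gamma_k/(2K)$. Hence

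$$\frac1K\sum_{x_i\in I_k}\min\Big\{1,\frac{\Delta(\gamma_k)^4}{f'(x_i)^4}\Big\}\lesssim\frac1K+\frac{\Delta(\gamma_k)}{\gamma_k}\lesssim\frac{\Delta(\gamma_k)}{\gamma_k}.$$

The contribution of category $j$ to the risk is therefore at most a constant times

$$\varepsilon^2+h^4\sum_k\Big\{h\gamma_k^2+(\tau\gamma_k)^{1/2}\log^{1/4}(e+\gamma_k/\gamma_0)\Big\}.$$

Recall that $\sum_k\gamma_k^{1/\alpha}\lesssim1$ and $\gamma_0/2<\gamma_k\lesssim1$. By (7), the first terms in the braces sum to $O(h+h\gamma_0^{2-1/\alpha})=O(\gamma_0^2)$.

If $s<4$, then $1/2-1/\alpha<0$, and the second terms sum to at most a constant times

$$\tau^{1/2}\gamma_0^{1/2-1/\alpha}=H^{-7/2}\omega^{-1/2+5/(6s-2)}=H^{-5}.$$

If $s\ge4$, then $\alpha=2$, and they sum to at most a constant times $\tau^{1/2}\log^{1/4}(e\omega)=H^{-5}$. Since $h^4H^{-5}=h^4\gamma_0^2=\rho_s$, the proof is complete.

*Proof of Theorem 3* *Upper bound.* Only the case $h_1^{2s}<h_0^4$ needs proof. Then $N\ge3$, and $h=h_1\ge h_0$ satisfies $\varepsilon\le h^s$ and $\varepsilon\sigma^2/h^2\le h^s$.

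We keep the notation of Step 1 of the preceding proof. Now $|b_1|\asymp h$ and $B\lesssim h$. As a function of $u_i$, the odd part of $f(x_i)-A$ is $b_1u_i+O(h^{\min(s,3)})$, and the even part is $b_2(u_i^2-\mu)+O(h^s)$. By the symmetry of the weights,

$$A=f(x)+\mu b_2+O(h^s),\quad V=\mu b_1^2+O(h^s),\quad T=3\nu b_1^2b_2+O(h^{s+2}).$$

Hence $A-f(x)-U=O(h^s)$.

Next, $(\varepsilon/h)^2\le\varepsilon\sigma/h^2\le h^s/\sigma\le h_0^2/\sigma\le K^{-1/4}$. So $\hat V=V(1+o(1))$ on $\mathcal G$. As in (11), $|\hat U-U|\lesssim\zeta\varepsilon(1+\sigma^2/h^2)\lesssim\zeta h^s$. By (8), the risk is $O(h^{2s})$.

*Lower bound.* Let $f_0(x)=1/2+(x-1/2)/4$. If $h_1>\sigma$, then $NKh_1^{2s+1}=1$. If $h_1\le\sigma$, then $N^3Kh_1^{2s+5}=1$. There are three cases.

(a) Let $h\le h_0$. Comparing $f_0$ with $f_0+h_0^2$ by Le Cam's bound gives risk $\gtrsim h_0^4$.

(b) Let $h_1>\sigma$ or $h\ge\eta h_1$. Divide $\mathcal X$, apart from a remainder, into blocks of $n$ consecutive points, with $n/K\in[\eta h_1/2,\eta h_1]$. On each block take a smooth function $\psi$ with the following properties:

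- it is supported in the block and even about its centre;
- it sums to zero over the design points and equals one on a fixed fraction of them;
- its derivative of order $k$ is $O((\eta h_1)^{-k})$.

A central bump minus a suitable multiple of two side bumps has these properties. Add $\pm\eta(\eta h_1)^s\psi$ to $f_0$ on each block, with independent fair signs. The resulting curves lie in $\mathcal M_s$.

Fix a block, and condition on the other signs and on the data outside it. If $h_1>\sigma$, the two signs give laws with Kullback-Leibler divergence $O(\eta)$.

If $h_1\le\sigma$, then $h\ge\eta h_1$, so the estimator at any point of the block is symmetric in the data of the block. The two signs give the same first two moments, because $\sum\psi(x_i)=\sum f_0(x_i)\psi(x_i)=0$. Lemma 1 applies with $\delta\lesssim\eta h_1/\sigma\le\eta$ and $n\kappa^2\delta^4\lesssim\eta N^3Kh_1^{2s+5}=\eta$.

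In both situations, the test that compares $\hat p_1(x)$ with $f_0(x)$ has error probabilities whose sum is bounded away from zero. Summing over the points where $\psi=1$ gives risk $\gtrsim h_1^{2s}$.

(c) Let $h_1\le\sigma$ and $h_0<h<\eta h_1$. Put $\gamma=\eta\sqrt{\bar\rho_s}/h^2\le\eta$. Use the prior

$$f(x)=f_0(x)+\alpha_0+\alpha_1(x-\tfrac12)\pm\gamma(x-\tfrac12)^2,$$

with a fair sign and $(\alpha_0,\alpha_1)$ uniform on $[-1/20,1/20]^2$. It is supported on $\mathcal M_s$.

At $x\in\mathcal X$, write $f(x+z)=A+\beta z\pm\gamma(z^2-\mu h^2)$. Under the two signs, $(A,\beta)$ is uniform on parallelograms that differ by a translation of size $O(\eta)$, so they share at least half their area. For common $(A,\beta)$, the first two moments on the window agree. Lemma 1 applies with $\delta\lesssim h/\sigma\le\eta$ and $m\kappa^2\delta^4\lesssim\eta N^3Kh_1^{2s+5}=\eta$. The values at $x$ differ by $2\eta\mu\sqrt{\bar\rho_s}$, so the risk is $\gtrsim\bar\rho_s$.

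**Lemma 1** *Let $w_1,\ldots,w_n$ be nonnegative weights with sum one and $w_i\lesssim1/n$, and let $a\in[1/4,3/4]$. Suppose that*

$$|f_i-a|\le\delta\sigma,\quad|\tilde f_i-a|\le\delta\sigma,\quad|f_i-\tilde f_i|\le\kappa\sigma,\quad\sum_iw_i(f_i^k-\tilde f_i^k)=0\quad(k=1,2).$$

*Let $P$ and $\tilde P$ be the products of the laws $\mathrm{MN}(\mathbf p^{f_i};N)$ and $\mathrm{MN}(\mathbf p^{\tilde f_i};N)$. Assume either that (i) the weights are equal and the event $\mathcal E$ is permutation invariant, or that (ii) $\mathcal E$ is the event that the first coordinate of (2) is at most a given number. There are constants $c_1,C_1>0$ such that $\tilde P(\mathcal E)\ge1/2$ implies*

$$P(\mathcal E)\ge c_1\exp(-C_1n\kappa^2\delta^4)-C_1(\delta+n^{-1/10}).$$

*Proof of Lemma 1* By enlarging $C_1$, we may assume that $\delta$ is small and $n$ is large. Norms $\|\cdot\|_k$ refer to $\mathrm{MN}(\mathbf p^a;N)$. The likelihood ratio of $\mathrm{MN}(\mathbf p^{a+\sigma\theta};N)$ to this law is

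$$\Lambda_\theta=\prod_{l=1}^N(1+\theta\sigma\xi_l).$$

Here $\xi_l=(I_l-a)/\{a(1-a)\}$, and $I_l$ indicates that trial $l$ falls in the first category.

The $\xi_l$ are independent, centred and bounded by 4. Hence $\|\Lambda_\theta\|_4^4\le(1+C\sigma^2)^N\lesssim1$ for complex $|\theta|\le1$. In the same way, $\|1/\Lambda_\theta\|_2\lesssim1$ for real $|\theta|\le1/8$. By Cauchy's formula, $\Lambda_\theta=\sum_k\theta^k\pi_k$ with $\sup_k\|\pi_k\|_4\lesssim1$.

Let $\bar\Lambda$ and $\tilde\Lambda$ be the $w$-averages of the likelihood ratios for $(f_i)$ and $(\tilde f_i)$. Their terms of order at most two agree. Therefore, for $|\theta|\le\delta$,

$$\|\Lambda_\theta-1\|_4\lesssim\delta,\qquad\|\tilde\Lambda-\bar\Lambda\|_4\lesssim\sum_{k\ge3}k\kappa\delta^{k-1}\lesssim\kappa\delta^2,\qquad\|1/\bar\Lambda\|_2\lesssim1,\tag{14}$$

the last by Jensen's inequality.

In each case we shall compare $P$ and $\tilde P$ with simpler laws $P'$ and $\tilde P'$, and apply the Cauchy-Schwarz inequality

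$$\tilde P'(\mathcal E)^2\le\{1+\chi^2(\tilde P'\|P')\}\,P'(\mathcal E).\tag{15}$$

(i) We use the following consequence of Han and Niles-Weed [7, Theorem 1.2(3)]. Suppose that $\chi^2(P_i\|P_k)\le b$ for all $i,k\le n$. Then the average of $\bigotimes_iP_{\pi(i)}$ over all permutations $\pi$ has $\chi^2$-divergence at most $(1+b)^{1+b}-1$ from $(n^{-1}\sum_iP_i)^{\otimes n}$.

By (14) and the bound on $\|1/\Lambda_\theta\|_2$, we may take $b\lesssim\delta^2$. So $P(\mathcal E)$ and $\tilde P(\mathcal E)$ change by $O(\delta)$ when we pass to the i.i.d. laws $P'$ and $\tilde P'$ with marginal likelihood ratios $\bar\Lambda$ and $\tilde\Lambda$. These satisfy

$$1+\chi^2(\tilde P'\|P')\le\big(1+\|\tilde\Lambda-\bar\Lambda\|_4^2\,\|1/\bar\Lambda\|_2\big)^n\le\exp(Cn\kappa^2\delta^4).$$

Now (15) gives the claim.

(ii) Write $\mathbf g(\bar{\mathbf Y})$ as an affine function of a vector $\mathbf G\in\Re^{D'}$, $D'\le D$, with mean zero and identity covariance under $\mathrm{MN}(\mathbf p^a;N)$. The coordinates of $\mathbf G$ are taken in the span of $1,g_1,\ldots,g_D$. The representation holds for every outcome, since all outcomes have positive probability. The case $D'=0$ is trivial.

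Put $\mathbf S=\sum_iw_i\mathbf G(\bar{\mathbf Y}_i)/(\sum_iw_i^2)^{1/2}$. Lemma 2 gives $\||\mathbf G|\|_4\lesssim1$. With (14) and Hölder's inequality, this has three consequences:

- under $P$ and $\tilde P$, the covariance of $\mathbf S$ is $I+O(\delta)$;
- the two means of $\mathbf S$ differ by $O(\sqrt n\,\kappa\delta^2)$;
- the third absolute central moments of the summands add up to $\beta_3\lesssim n^{-1/2}$.

Let $P'$ and $\tilde P'$ be the normal laws with these means and covariances. Direct integration gives $1+\chi^2(\tilde P'\|P')\lesssim\exp(Cn\kappa^2\delta^4)$. Write $\mathcal E=\{\mathbf S\in F\}$. By (15), it remains to show that normal approximation changes the probability of $F$ by $O(n^{-1/10})$.

Yurinskii's coupling [11, Chapter 10] gives, for each $\varrho>0$, a normal vector $\mathbf Z$ with the mean and covariance of $\mathbf S$ such that

$$\Pr(|\mathbf S-\mathbf Z|>3\varrho)\lesssim b(1+|\log b|),\qquad b=D'\beta_3\varrho^{-3}.$$

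Take $\varrho=n^{-1/8}$, so that this probability is $O(n^{-1/10})$. We must still bound $\Pr\{\mathrm{dist}(\mathbf Z,\partial F)\le3\varrho\}$.

The set $F$ belongs to a definable family determined by $\Psi$, and the real exponential field is o-minimal [16]. Hence $\partial F$ is Lebesgue null, and its intersections with affine subspaces have a uniformly bounded number of connected components [15].

We now use a standard counting argument (compare [17]). Take a cubical grid of mesh $\varrho$ with no vertex on $\partial F$. If a cube meets $\partial F$, choose a face of minimal dimension that meets it. The relative interior of this face contains a whole component of the intersection of $\partial F$ with the affine hull of the face.

A ball of radius $2\log n$ meets $O((\varrho^{-1}\log n)^{D'-1})$ such hulls. So it meets at most a constant times that many cubes that intersect $\partial F$. The vector $\mathbf Z$ has bounded density, and it lies within $\log n$ of its mean with probability $1-O(1/n)$. The required probability is therefore $O(\varrho\log^{D'-1}n+1/n)=O(n^{-1/10})$.

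**Lemma 2** *For $g$ in the span of $1,g_1,\ldots,g_D$, we have $\|g(\bar{\mathbf Y})\|_4\lesssim\|g(\bar{\mathbf Y})\|_2$ under $\mathrm{MN}(\mathbf p^a;N)$, uniformly in $N\ge1$ and $a\in[1/4,3/4]$.*

*Proof of Lemma 2* For bounded $N$ the claim holds because the probabilities of all outcomes are bounded below. So let $N$ be large, and fix a norm $|g|$ on the span.

By analyticity, only the zero function has all its derivatives zero at $\mathbf p^a$. By finite dimensionality and compactness, there is an order $k$ such that the Taylor coefficients of order at most $k$ at $\mathbf p^a$ have norm $\asymp|g|$, uniformly in $a$.

Let $Q(\mathbf z)$ be the Taylor polynomial of degree $k$ of $g(\mathbf p^a+\sigma\mathbf z)$ on the hyperplane $\sum_jz_j=0$. Its coefficient norm satisfies $|Q|\gtrsim\sigma^k|g|$. The functions in the span are bounded, so on the whole simplex

$$|g(\mathbf p^a+\sigma\mathbf z)-Q(\mathbf z)|\lesssim|g|\,|\sigma\mathbf z|^{k+1}\lesssim\sigma|Q|\,|\mathbf z|^{k+1}.$$

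The moments of $\mathbf z=\sqrt N(\bar{\mathbf Y}-\mathbf p^a)$ converge, uniformly in $a$, to those of a nondegenerate normal law on the hyperplane. Hence both norms of $g(\bar{\mathbf Y})$ are $\asymp|Q|$ for large $N$.

**Lemma 3** *Let $N\ge3$ and $f_i=p_j(x_i)$. Put $A=\sum w_if_i$, $V=\sum w_i(f_i-A)^2$, $T=\sum w_i(f_i-A)^3$, $B=\max_{i\in W(x)}|f_i-A|$ and*

$$\zeta=\max\Big\{\frac{|\hat A-A|}{\varepsilon},\ \frac{|\hat V-V|}{\varepsilon(\sigma+B)},\ \frac{|\hat T-T|}{\varepsilon(\sigma+B)^2}\Big\}.$$

*There is $c_0>0$ such that $\Pr(\zeta\ge z)\lesssim e^{-c_0z^2}+m^{-10}$ for $0\le z\le m^{1/20}$.*

*Proof of Lemma 3* Write $Y_{ij}=\sum_{l=1}^NI_{il}$ with independent Bernoulli variables. For $k\le3$, let $G_{ik}(a)$ be the average of $(I_{il_1}-a)\cdots(I_{il_k}-a)$ over distinct indices.

Express $G_{ik}(f_i)$ through the first three power sums of the $I_{il}-f_i$. The first of these has $L^b$ norm $O(\sqrt N)$ for each fixed $b$, and the other two are bounded by $N$. Hence $\|G_{ik}(f_i)\|_b\lesssim\sigma^k$. The binomial expansion then gives

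$$\|G_{ik}(A)-(f_i-A)^k\|_b\lesssim\sigma(\sigma+B)^{k-1}.$$

The variables on the left are centred and independent over $i$.

Put $Z_k=\sum_iw_iG_{ik}(A)$. Truncate the normalized summands at $m^{1/4}$, take $b$ large, and apply Bernstein's inequality. For $1\le z\le m^{1/20}$ this gives

$$|Z_k-EZ_k|\le z\varepsilon(\sigma+B)^{k-1}\qquad(k=1,2,3)$$

outside an event of probability $O(e^{-cz^2}+m^{-10})$.

Finally, $(EZ_1,EZ_2,EZ_3)=(0,V,T)$ and

$$\hat A-A=Z_1,\qquad\hat V=Z_2-Z_1^2,\qquad\hat T=Z_3-3Z_1Z_2+2Z_1^3.$$

Since $z\varepsilon\le\sigma$, the displayed bounds imply $\zeta\le6z$.

**Lemma 4** *Let $f$ be a component of a curve in $\mathcal P_s$, let $\alpha=\min(s,4)-2$, and let $0<\gamma_0\le1$. The set $\{|f''|>\gamma_0\}$ is covered by finitely many intervals $I_k$ $(k\ge1)$ with levels $\gamma_k>\gamma_0/2$ such that*

$$\gamma_k/2\le|f''|\le2\gamma_k\ \text{ on }I_k,\qquad\sum_{k\ge1}\gamma_k^{1/\alpha}\lesssim1 .$$

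This is a discrete relative of the regularity theorem for roots of Ghisi and Gobbino [5]. We give a direct proof.

*Proof of Lemma 4* Put $g=f''$ and $G=\max(|g|,\gamma_0/4)$. Starting from 0, end the current interval when $G$ first reaches twice or half its value $\gamma_k$ at the left endpoint. By uniform continuity, this divides $[0,1]$ into finitely many intervals.

Keep the intervals that meet $\{|g|>\gamma_0\}$. They have $\gamma_k>\gamma_0/2$, so $G=|g|$ on them. The last interval contributes $O(1)$ to the sum. On each of the others, $g$ changes by at least $\gamma_k/2$.

Suppose that $\alpha\le1$, or that $\alpha>1$ and $g'$ vanishes somewhere in $I_k$. Then the oscillation of $g$ on $I_k$ is at most $L|I_k|^\alpha$. Hence $\gamma_k^{1/\alpha}\lesssim|I_k|$, and these intervals contribute $O(1)$.

Each remaining interval lies in a component $I$ of $\{g'\ne0\}$. The oscillation of $g$ on $I$ is $O(|I|^\alpha)$, because either $g'$ vanishes at an endpoint of $I$ or $I=[0,1]$. All the levels lie in $G(0)2^{\mathbb Z}$. Since $g$ is monotone on $I$, each level occurs there a bounded number of times. A geometric sum gives $\sum_{I_k\subset I}\gamma_k^{1/\alpha}\lesssim|I|$, and summing over the components completes the proof.
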